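# On the Number of Constraints Needed to Tighten Basic and Doubly Positive SDP Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The basic semidefinite programming (SDP) relaxation of binary quadratic programming has $O(n)$ linear constraints, the doubly-positive relaxation has $O(n^2)$, and the triangle inequalities add $O(n^3)$. We ask whether a larger matrix variable can replace these constraints. Take any SDP relaxation with $p$ linear constraints, in which the monomials are represented by affine functions of a matrix of order $r$. We prove that there are $O((p+n^2)\log^3 r)$ exceptional triples of variables with the following property. On any $m$ variables containing no such triple, the relaxation is at most $\varepsilon$ tighter than the doubly-positive relaxation with all four product cuts. If the linearized monomials stay in $[-1,1]$, the same holds for the basic relaxation, with $O(p\log^2 r)$ exceptional pairs. The constants are polynomial in $m$ and $1/\varepsilon$. For every $t\ge2$ we identify a model with $O(n^t)$ constraints that has the analogous property. Consequently, among relaxations of polynomial order with values in $[-1,1]$, imposing all copies of a fixed valid cut not implied by the basic model takes an integer power of $n$ constraints, up to logarithmic factors. Box-constrained and quartic problems are also treated.

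*Mathematics subject classification:* 90C20, 90C22, 90C27.

*Key words:* Doubly nonnegative matrix, Semidefinite programming, Extended formulation, Matrix completion.

## 1. Introduction

We begin with the binary quadratic program

$$
\begin{aligned}\text{Maximize}\quad & x^TQ_0x+c_0^Tx\\ \text{Subject to}\quad & x\in\{-1,1\}^n.\end{aligned}\tag{1.1}
$$

Its basic SDP relaxation maximizes $Q_0\cdot X+c_0^Tx$ over

$$
\mathcal B=\left\{(x,X):\ \begin{bmatrix}1&x^T\\ x&X\end{bmatrix}\succeq0,\quad X_{jj}=1,\ j=1,\dots,n\right\}.\tag{1.2}
$$

The doubly-positive relaxation moves the variables to $\{0,1\}$ and also requires the lifted matrix to be entrywise nonnegative. Fu, Ge and Ye [7] showed that this amounts to adding the cuts $1+x_i+x_j+X_{ij}\ge0$. Allowing variables to be complemented gives the *complete doubly-positive model*, also known as SDP+RLT [4]:

$$
\mathcal D=\{(x,X)\in\mathcal B:\ 1+\sigma x_i+\sigma' x_j+\sigma\sigma' X_{ij}\ge0,\quad i<j,\ \ \sigma,\sigma'=\pm1\}.\tag{1.3}
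$$

The number of constraints thus grows from $O(n)$ to $O(n^2)$, and the question in [7] is what this increase buys. It is shown there that the cuts gain nothing on homogeneous problems, and at most a fraction $1-2/\pi$ of the bound for positive semidefinite objectives.

Behind this lies a broader question: what is the tightest relaxation available for a given number of constraints? Adding cuts one at a time need not be the best use of them. One equation on a large positive semidefinite matrix can imply many inequalities. For example, Anjos and Wolkowicz [3] strengthened the basic max-cut model by a second lifting with only $O(n^2)$ constraints, although their lifting that implies the triangle inequalities has $O(n^3)$. We therefore allow arbitrary liftings. Write $[n]=\{1,\dots,n\}$ and $x_T=\prod_{i\in T}x_i$.

**Definition 1.1.** A *model of degree $D$, with $p$ constraints and order $r$*, is a set

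$$
K=\left\{(y_T)_{T\subseteq[n],\,1\le|T|\le D}:\ y_T=C_T\cdot Z+a_T,\quad A_l\cdot Z=b_l\ (l=1,\dots,p),\quad Z\succeq0\right\}\tag{1.4}
$$

that contains the vector $(x_T)$ for every $x\in\{-1,1\}^n$. All matrices are real, symmetric and $r\times r$. The model is *normalized* if $|y_T|\le1$ throughout $K$. We put

$$
v_K(c)=\sup_{y\in K}c^Ty,\qquad L=\log_2(2r).
$$

For $D=2$ we write $y=(x,X)$. A linear inequality costs one constraint and one diagonal slack entry. Several semidefinite blocks can be placed along the diagonal of $Z$ at no cost in $p$. Some dependence on $r$ is unavoidable, since a probability vector on $\{-1,1\}^n$ gives an exact model with $p=1$ and $r=2^n$.

Our main result, Theorem 3.1, shows that $r$ enters only through $L$. Consider objectives supported on $m$ variables, and disregard gains of at most $\varepsilon\|c\|_1$. For $D=2$ the theorem says the following, with constants polynomial in $m$ and $1/\varepsilon$.

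- A normalized model can improve on $\mathcal B$ only when the support contains one of $O(pL^2)$ exceptional pairs.
- Any model can improve on $\mathcal D$ only when the support contains one of $O((p+n^2)L^3)$ exceptional triples.

Thus, for fixed $m$, $\varepsilon$ and $\alpha>0$, no model of polynomial order with $n^{3-\alpha}$ constraints beats $\mathcal D$ on more than a vanishing fraction of the supports. For homogeneous objectives the same is true of $\mathcal B$. These statements are local: they do not bound the gain on an objective spread over all $n$ variables.

The principal lower bounds for general SDP relaxations concern other measures of size. Lee, Raghavendra and Steurer [13] bounded the order $r$ in terms of sum-of-squares degree, and Kothari and Lin [11] recently obtained exponential bounds for constraint satisfaction problems. Averkov [5] bounded the largest block in exact representations. The order cannot detect the threshold found here, because the triangle inequalities follow from a model of order $O(n^2)$, just as the cuts in (1.3) do.

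From [13] we take the strategy of testing a factorization against signed densities, reducing to squares of low-degree matrix polynomials, and discarding their high-degree part on a small set. The new step uses the fact that all dual certificates lie in one space of small dimension. Such a space cannot see most entries of a moment matrix, and this leads to a completion problem.

Section 2 describes that problem, and Section 3 proves the main theorem. Section 4 applies it to binary and box-constrained quadratic programs. The last section treats quartic optimization.

## 2. The Doubly-Positive Model as a Completion Problem

Let $S\subseteq[n]$ and $t\ge1$. We always set $y_\emptyset=1$, and $\triangle$ denotes symmetric difference.

**Definition 2.1.** The set $\mathcal H_t(S)$ consists of the vectors $(y_T)_{T\subseteq S,\,|T|\le t}$ for which some matrix $W\succeq0$, indexed by the subsets of $S$ of size at most $t$, satisfies

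$$
W_{UV}=y_{U\triangle V}\qquad\text{whenever }|U\cup V|\le t.\tag{2.1}
$$

The other entries of $W$ are free. If the equation is instead imposed for all $U,V$, we obtain the moment relaxation of Lasserre [12]. We denote it by $\mathcal M_t(S)$; its coordinates have $|T|\le2t$.

When these sets are compared with a model of degree $D$, only the coordinates with $1\le|T|\le D$ are kept.

In both cases $W$ has unit diagonal, so all its entries and all $y_T$ lie in $[-1,1]$. The matrix $(x_Ux_V)$ is feasible for every binary $x$. There are $\sum_{j\le t}3^j\binom nj$ pairs in (2.1), so $\mathcal H_t([n])$ is a normalized model with $O(n^t)$ constraints and order at most $1+n^t$. Taking principal submatrices shows that $\mathcal H_t([n])$ projects into $\mathcal H_t(S)$.

If $|S|=t$, all of $W$ is prescribed, and its eigenvalues are

$$
\sum_{T\subseteq S}y_T\xi_T,\qquad \xi\in\{-1,1\}^S.\tag{2.2}
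$$

In that case $\mathcal H_t(S)$ is exactly the set of moment vectors of probability distributions on $\{-1,1\}^S$.

**Theorem 2.1.** *We have $\mathcal M_1([n])=\mathcal B$ and $\mathcal H_2([n])=\mathcal D$.*

*Proof.* The first identity is the definition. Let $y\in\mathcal H_2([n])$. The block of $W$ indexed by $\emptyset$ and the singletons is the matrix in (1.2). By (2.2), the block indexed by the subsets of $\{i,j\}$ has the four expressions in (1.3) as its eigenvalues. Hence $y\in\mathcal D$.

Conversely, let $y\in\mathcal D$, and choose Gram vectors $v_\emptyset,v_1,\dots,v_n$ for the matrix in (1.2). For each pair $\{i,j\}$ the prescribed $4\times4$ block is positive semidefinite. After adding one dimension, we can therefore choose a unit vector $v_{ij}$ with the prescribed inner products with $v_\emptyset,v_i,v_j$. No other inner product of $v_{ij}$ is constrained by (2.1), so the Gram matrix of all these vectors is a valid $W$. □

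The second half is an instance of chordal matrix completion [10].

## 3. How Tight a Model with Few Constraints Can Be

Let $K$ have degree $D$, and let $K_S$ be its projection onto the coordinates $T\subseteq S$. For $\mathcal H=\mathcal H_t$ or $\mathcal M_t$, define

$$
\operatorname{gain}_S(K,\mathcal H)=\max_{y\in\mathcal H(S)}\ \inf_{y'\in K_S}\|y-y'\|_\infty .
$$

If this is at most $\varepsilon$, then every objective $c$ supported on the subsets of $S$ satisfies

$$
v_K(c)\ \ge\ v_{\mathcal H(S)}(c)-\varepsilon\|c\|_1.\tag{3.1}
$$

**Theorem 3.1.** *Let $K$ be a model of degree $D$ with $p$ constraints and order $r$. Let $1\le t<m$ and $0<\varepsilon\le1$, and put $\Gamma=(40\,t\,m^{2t}/\varepsilon)^{t+6}$.*

*(a) If $D\le t$, there is a family $\mathcal E$ of at most $\Gamma(p+n^D)L^{t+1}$ subsets of $[n]$, each of size $t+1$, such that*

$$
\operatorname{gain}_S(K,\mathcal H_t)\le\varepsilon
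$$

*for every $m$-set $S$ that contains no member of $\mathcal E$.*

*(b) If $D\le2t$ and $K$ is normalized, the same holds with $\mathcal M_t$ in place of $\mathcal H_t$, and with $|\mathcal E|\le\Gamma pL^{t+1}$.*

The two statements in the introduction are part (b) with $t=1$ and part (a) with $t=2$.

We need two lemmas. The first is a classical inequality between trace and rank. The second is a moment form of the low-degree approximation step of [13]. All expectations are over uniform distributions.

**Lemma 3.1.** *If a square matrix $\Phi$ has rank at most $d$, then*

$$
\mathrm E_S|\Phi(S,S)|\le\left(d\ \mathrm E_{S,S'}\Phi(S,S')^2\right)^{1/2}.
$$

*Proof.* Change the signs of rows to make the diagonal nonnegative. The trace is at most the sum of the singular values, hence at most $\sqrt d\,\|\Phi\|_F$. Divide by the number of rows. □

**Lemma 3.2.** *Let $F(x)$ be a symmetric $r\times r$ matrix polynomial of degree at most $k$ on $\{-1,1\}^n$, with $-\Omega\preceq F(x)\preceq\Omega$ for a fixed matrix $\Omega$. Let $s\ge1$ be an integer. Suppose that*

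$$
\mathrm E_x\operatorname{tr}(R^TFR)\ge0
$$

*for every matrix polynomial $R$ of degree at most $ks$. Then there is a function $\nu(x)\ge0$ with $F(x)\succeq-\nu(x)\Omega$ and $\mathrm E_x\nu\le\log_2(2r)/(2s)$.*

*Proof.* The kernel of $\Omega$ lies in the kernel of every $F(x)$. Restricting to the range of $\Omega$ and applying a congruence, we may assume $\Omega=I$. Put $\nu(x)=\max\{0,-\lambda_{\min}(F(x))\}\in[0,1]$, and take $R=(I-F)^s$.

The function $\lambda(1-\lambda)^{2s}$ is at most $1/(2s)$ on $[0,1]$ and is negative for $\lambda<0$. Therefore

$$
0\le\mathrm E_x\operatorname{tr}\big(F(I-F)^{2s}\big)\le\frac r{2s}-\mathrm E_x\,\nu(1+\nu)^{2s}.
$$

Let $z=2s\,\mathrm E_x\nu$. Jensen's inequality and the bound $1+u\ge2^u$ on $[0,1]$ give $z2^z\le r$. So either $z\le1$ or $z\le\log_2r$. □

*Proof of Theorem 3.1.* In case (a) put $\mathcal H=\mathcal H_t$ and $d=p+n^D$. In case (b) put $\mathcal H=\mathcal M_t$ and $d=p$. Set

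$$
N=2m^{2t},\qquad s=\lceil4NL/\varepsilon\rceil,\qquad \ell=2ts.
$$

An $m$-set has at most $N$ subsets of size at most $2t$, and $2\ell\le20tNL/\varepsilon$.

Call an $m$-set $S$ *bad* if $\operatorname{gain}_S(K,\mathcal H)>\varepsilon$. Choose a maximal family $\mathcal F$ of bad sets, any two of which share at most $t$ elements. Let $\mathcal E$ consist of all $(t+1)$-subsets of its members. By maximality, every bad set contains a member of $\mathcal E$. Since $|\mathcal E|\le N|\mathcal F|$, it suffices to prove

$$
|\mathcal F|\le(16N/\varepsilon)^4(2\ell)^{t+1}d.
$$

Suppose this fails, and put $\kappa=(2\ell)^{t+1}/|\mathcal F|$. Then

$$
(d\kappa)^{1/4}<\frac{\varepsilon}{16N}.\tag{3.2}
$$

From now on $S$ and $S'$ range over $\mathcal F$. Each $(t+1)$-set lies in at most one member of $\mathcal F$, so

$$
\Pr_S\big[\,|S\cap J|>t\,\big]\le\kappa\qquad\text{for every }J\subseteq[n]\text{ with }|J|\le2\ell.\tag{3.3}
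$$

**Step 1. Dual certificates.** For each $S$, separation gives a point $y^S\in\mathcal H(S)$ and an objective $c^S$, supported on the subsets of $S$, such that

$$
\|c^S\|_1=1,\qquad (c^S)^Ty^S>v_K(c^S)+\varepsilon.\tag{3.4}
$$

In particular $v_K(c^S)\le1$.

We follow the usual factorization argument [9], keeping track of the space in which the factors lie. The range of a feasible $Z$ of largest rank contains the range of every feasible matrix. Restricting all data to this range increases neither $p$ nor $r$. So we may assume that (1.4) has a positive definite feasible point.

For each binary $x$, fix a feasible $Z(x)$ that represents $(x_T)$. By strong duality there are multipliers $u^S_l$ such that

$$
P_S:=\sum_lu_l^SA_l-\sum_Tc^S_TC_T\succeq0,\qquad P_S\cdot Z(x)=v_K(c^S)-\sum_Tc^S_Tx_T.\tag{3.5}
$$

In case (a) put $B_S=P_S$. In case (b) we also have $v_K(-c^S)\le1$, so $-c^S$ has a certificate $P'_S$ of the same form. There we put $B_S=P_S+P_S'$, and the matrices $C_T$ cancel in this sum. In both cases

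$$
0\preceq P_S\preceq B_S,\qquad B_S\cdot Z(x)\le2,\qquad \dim\operatorname{span}\{B_S:S\in\mathcal F\}\le d.\tag{3.6}
$$

Extend $y^S$ to a full vector as in Definition 2.1, with matrix $W^S$. In case (a) also set $y^S_T=0$ for $|T|>t$. Define

$$
\mu_S(x)=\sum_{T\subseteq S,\ |T|\le2t}y^S_Tx_T,\qquad G(x)=\mathrm E_S\,\mu_S(x)P_S.
$$

Then $|\mu_S|\le N$, and $\mathrm E_x\mu_S(x)x_T=y^S_T$ for $T\subseteq S$ with $|T|\le2t$. Hence (3.4) and (3.5) give

$$
\mathrm E_x\,G(x)\cdot Z(x)<-\varepsilon.\tag{3.7}
$$

**Step 2. Squares of low degree.** Let $R(x)=\sum_{|T|\le\ell}x_TR_T$ be a matrix polynomial with $r$ rows and any number of columns. For $P\succeq0$ write

$$
\langle R_1,R_2\rangle_P=\mathrm E_x\operatorname{tr}(R_1^TPR_2),
$$

and let $\|\cdot\|_P$ be the associated seminorm. We claim that

$$
\mathrm E_x\operatorname{tr}(R^TGR)\ge-\frac\varepsilon4\max_S\|R\|_{B_S}^2.\tag{3.8}
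$$

If the maximum is zero, both sides vanish. Otherwise we scale $R$ so that it equals one.

For $U\subseteq S$ put $R_{S,U}=\sum_{T:\,T\cap S=U}x_{T\setminus S}R_T$. This polynomial does not involve the variables in $S$. Split $R=R'_S+R''_S$, where

$$
R_S'=\sum_{|U|\le t}x_UR_{S,U},\qquad R_S''=\sum_{|U|>t}x_UR_{S,U}.
$$

For $U,V\subseteq S$ of size at most $t$, let $\Delta_S(U,V)=y^S_{U\triangle V}-W^S_{UV}$. These numbers have absolute value at most $2$. They vanish when $|U\cup V|\le t$, and in case (b) they all vanish. Define two matrices indexed by $\mathcal F$:

$$
\Phi_1(S,S')=\|R''_S\|^2_{B_{S'}},\qquad
\Phi_2(S,S')=\sum_{|U|,|V|\le t}\Delta_S(U,V)\,\langle R_{S,U},R_{S,V}\rangle_{B_{S'}}.
$$

In each of them, column $S'$ is a fixed linear function of $B_{S'}$. By (3.6), both have rank at most $d$.

Fix $S'$ and put $w_T=\operatorname{tr}(R_T^TB_{S'}R_T)\ge0$. By orthogonality of the monomials,

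$$
\sum_Tw_T\le1,\qquad \|R_{S,U}\|^2_{B_{S'}}=\sum_{T\cap S=U}w_T,\qquad \Phi_1(S,S')=\sum_{|T\cap S|>t}w_T\le1.
$$

Thus (3.3) gives $\mathrm E_S\Phi_1(S,S')^2\le\kappa$. Two applications of the Cauchy–Schwarz inequality give

$$
\begin{aligned}
\Phi_2(S,S')^2&\le4N^2\sum_{|U\cup V|>t}\|R_{S,U}\|^2_{B_{S'}}\|R_{S,V}\|^2_{B_{S'}}\\
&\le4N^2\sum_{T,T':\ |S\cap(T\cup T')|>t}w_Tw_{T'}.
\end{aligned}
$$

Since $|T\cup T'|\le2\ell$, (3.3) gives $\mathrm E_S\Phi_2(S,S')^2\le4N^2\kappa$. Lemma 3.1 now yields

$$
\mathrm E_S\Phi_1(S,S)\le\sqrt{d\kappa},\qquad \mathrm E_S|\Phi_2(S,S)|\le2N\sqrt{d\kappa}.\tag{3.9}
$$

Next fix $S$. Averaging first over the variables in $S$, we get

$$
\mathrm E_x\,\mu_S\operatorname{tr}\big((R'_S)^TP_SR'_S\big)=\sum_{|U|,|V|\le t}y^S_{U\triangle V}\langle R_{S,U},R_{S,V}\rangle_{P_S}\ \ge\ \Phi_2(S,S).
$$

To see the inequality, substitute $y^S_{U\triangle V}=W^S_{UV}+\Delta_S(U,V)$. The first part is the inner product of $W^S\succeq0$ with a Gram matrix, so it is nonnegative. The second part equals $\Phi_2(S,S)$, because either $B_S=P_S$ or $\Delta_S=0$.

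By orthogonality, $\|R'_S\|_{P_S}\le\|R\|_{P_S}\le1$. Replacing $R'_S$ by $R$ therefore changes the left-hand side by at most

$$
N\,\|R''_S\|_{P_S}\,\|R+R'_S\|_{P_S}\le2N\,\Phi_1(S,S)^{1/2}.
$$

Averaging over $S$ and using (3.9) and (3.2), we obtain

$$
\mathrm E_x\operatorname{tr}(R^TGR)\ge-2N(d\kappa)^{1/2}-2N(d\kappa)^{1/4}\ge-\varepsilon/4.
$$

This proves (3.8).

**Step 3. From low-degree squares to $Z(x)$.** As $R$ varies, the vectors

$$
\Big(\mathrm E_x\operatorname{tr}(R^TGR)+\tfrac\varepsilon4\|R\|^2_{B_S}\Big)_{S\in\mathcal F}
$$

form a convex cone, since placing two polynomials side by side adds their vectors. By (3.8), this cone misses the open negative orthant. A separating hyperplane gives a convex combination $\Lambda$ of the $B_S$ such that $F=G+\frac\varepsilon4\Lambda$ satisfies

$$
\mathrm E_x\operatorname{tr}(R^TFR)\ge0\qquad\text{whenever }\deg R\le2ts.
$$

The polynomial $F$ has degree at most $2t$, and $-\Omega\preceq F(x)\preceq\Omega$ for $\Omega=N\,\mathrm E_SP_S+\frac\varepsilon4\Lambda$. By (3.6), $\Lambda\cdot Z(x)\le2$ and $\Omega\cdot Z(x)\le4N$. Since $Z(x)\succeq0$, Lemma 3.2 gives

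$$
\mathrm E_x\,G(x)\cdot Z(x)\ \ge\ -\frac\varepsilon2-4N\cdot\frac{L}{2s}\ \ge\ -\varepsilon.
$$

This contradicts (3.7). □

## 4. Binary, Homogeneous and Box-Constrained Quadratic Programs

### 4.1. The cost of valid cuts

Consider the positive semidefinite matrix

$$
\begin{bmatrix}1&-1/2&-1/2\\-1/2&1&-1/2\\-1/2&-1/2&1\end{bmatrix}.
$$

Read as the matrix in (1.2), it is a point of $\mathcal B$ that violates a product cut by $1/2$. Read as $X$, with $x=0$, it is a point of $\mathcal D$ that violates a triangle inequality by $1/2$. The next result limits the number of places where a model can reduce these violations by a fixed amount.

**Theorem 4.1.** *Let $K$ be a model of degree $2$, and let $0<\eta\le1/2$.*

*(a) If $K$ is normalized, then $1+x_i+x_j+X_{ij}\ge-\frac12+\eta$ is valid on $K$ for at most $O(\eta^{-7}pL^2)$ pairs.*

*(b) The inequality $1+X_{ij}+X_{jk}+X_{ik}\ge-\frac12+\eta$ is valid on $K$ for at most $O(\eta^{-8}(p+n^2)L^3)$ triples.*

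*Proof.* If the inequality holds on a pair or triple $S$, the corresponding point above is at distance at least $\eta/3$ from $K_S$. Apply Theorem 3.1(b) with $t=1$, or Theorem 3.1(a) with $t=2$, taking $m=t+1$ and $\varepsilon=\eta/4$. Every such $S$ belongs to $\mathcal E$. □

The linear dependence on $p$ is best possible, as one sees by adding cuts individually.

Some power of $L$ is also needed. Split the variables into $\lceil n/g\rceil$ groups of size at most $g=\lfloor\log_2n\rfloor$. For every three groups, add to (1.2) a probability vector on their sign patterns, and equate its $O(g^2)$ pair moments with the entries of $X$. This model has order $O(n^6)$ and implies all triangle inequalities with only $O(n^3/\log n)$ constraints.

The exponent of $n$ can be determined for any fixed cut.

**Theorem 4.2.** *Fix a linear inequality in $(x,X)$ on $m$ variables that is valid for all binary points but not for $\mathcal B$. Let $\tau$ be the least $t\ge2$ for which it is valid on $\mathcal H_t([m])$, and fix $a\ge\tau+1$. Consider the normalized models of degree $2$ and order at most $n^a$ that satisfy the inequality for every choice of $m$ distinct variables. The least number of constraints in such a model lies between*

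$$
\Omega\big((n/\log n)^\tau\big)\quad\text{and}\quad O(n^\tau).
$$

*Proof.* By (2.2), $\tau\le m$. The model $\mathcal H_\tau([n])$ gives the upper bound.

The inequality is violated by a fixed amount on $\mathcal M_1([m])$ if $\tau=2$, and on $\mathcal H_{\tau-1}([m])$ if $\tau\ge3$. Apply Theorem 3.1 with $t=\tau-1$ and a small fixed $\varepsilon$. Then every $m$-set contains a member of $\mathcal E$. A given $\tau$-set lies in at most a fraction $(m/n)^\tau$ of the $m$-sets, so $|\mathcal E|\ge(n/m)^\tau$.

Since $L=O(\log n)$, the lower bound follows. The additive term $n^2$ is absent for $\tau=2$ and negligible for $\tau\ge3$. □

### 4.2. Homogeneous problems

If $(x,X)\in\mathcal B$, then $(0,X)\in\mathcal D$. As observed in [7], this is why product cuts do not help homogeneous problems. By Theorem 3.1, a much larger class of models shares this limitation locally.

**Theorem 4.3.** *Fix $0<\alpha\le1$. Let $K$ be a model of degree $2$ with $p\le n^{3-\alpha}$ and $L\le n^{\alpha/4}$.*

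*(a) Fix $m\ge3$ and $0<\varepsilon\le1$. For all but a fraction $O(n^{-\alpha/4})$ of the $m$-sets $S$, every homogeneous quadratic objective $c$ supported on $S$ satisfies*

$$
v_K(c)\ge v_{\mathcal B}(c)-\varepsilon\|c\|_1.
$$

*(b) For large $n$ there is an odd cycle in $[n]$, of length $m=\Omega(n^{\alpha/204})$, for which the lower bound given by $K$ on the number of uncut edges is at most $3/m$. The true minimum is $1$.*

*Proof.* Apply Theorem 3.1(a) with $t=2$. The fraction of $m$-sets that contain an exceptional triple is at most

$$
|\mathcal E|(m/n)^3\le2m^3(80m^4/\varepsilon)^8\,n^{-\alpha/4}.\tag{4.1}
$$

Part (a) follows from (3.1), Theorem 2.1 and the observation above.

For (b), take $\varepsilon=m^{-2}$. The right-hand side of (4.1) is then $O(m^{51}n^{-\alpha/4})$. It is less than one for some odd $m=\Omega(n^{\alpha/204})$. Place a cycle on an $m$-set with no exceptional triple, and let $c$ be the objective $-\frac1m\sum X_{ij}$, summed over its edges.

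Planar unit vectors with consecutive angles $\pi-\pi/m$ give $v_{\mathcal B}(c)\ge\cos(\pi/m)$. The bound on the number of uncut edges is therefore

$$
\frac m2\big(1-v_K(c)\big)\le\frac m2\left(\frac{\pi^2}{2m^2}+\frac1{m^2}\right)<\frac3m.\qquad\square
$$

In contrast, the $O(n^3)$ signed triangle inequalities reduce the integrality gap for minimizing uncut edges to $O(\sqrt{\log n})$ on every graph [1]. Among graph-independent models of polynomial order, the best gap thus falls from a power of $n$ to $O(\sqrt{\log n})$ exactly when the exponent of $p$ reaches $3$.

Part (a) also shows that the models in Theorem 4.3 cannot improve the ratios $0.878\ldots$ of [8] and $2/\pi$ of [14] by a constant. Indeed, instances of fixed size come arbitrarily close to these ratios for $\mathcal B$ [6, 2].

### 4.3. Box constraints

The quadratically constrained problems of [7] have continuous variables $x\in[-1,1]^n$. Their basic relaxation requires $X\succeq xx^T$ and $X_{jj}\le1$. By a *box model* we mean a set of the form (1.4) in the coordinates $(x,X)$, diagonal included, that contains $(x,xx^T)$ for every $x$ in the box.

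**Theorem 4.4.** *For $m\ge3$ and $0<\varepsilon\le1$ there is $\delta=(\varepsilon/m)^{O(1)}$ with the following property. Let $(\bar x,\bar X)$ be feasible for the basic relaxation of $[-1,1]^m$, and let $K$ be a box model. Suppose that either*

*(a) $X\succeq xx^T$ throughout $K$, and $p+n\le\delta(n/L)^2$; or*

*(b) $\bar x=0$ and $p+n^2\le\delta(n/L)^3$.*

*Then some point of $K$, restricted to suitable distinct indices $i_1,\dots,i_m$, is entrywise within $\varepsilon$ of $(\bar x,\bar X)$.*

*Proof.* Mix $(\bar x,\bar X)$ with $(0,I)$, giving the latter weight $\varepsilon/6$. This changes each entry by at most $\varepsilon/3$ and makes $\bar X-\bar x\bar x^T$ positive definite. For the new point put

$$
\rho_a=\left(\frac{\bar X_{aa}-\bar x_a^2}{1-\bar x_a^2}\right)^{1/2}\in(0,1],\qquad h_a=(1-\rho_a)\bar x_a,\qquad a=1,\dots,m.
$$

Then $|h_a|+\rho_a\le1$.

For small $\delta$, either hypothesis forces $n\ge m$. Partition $[n]$ into groups $I_1,\dots,I_m$ of size at least $n/(2m)$, and substitute $x_i=h_a+\rho_a\xi_i$ for $i\in I_a$. This induces an affine bijection between pairs $(x,X)$ and $(\xi,\Xi)$ that preserves the condition $X\succeq xx^T$.

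Every binary $\xi$ corresponds to a point of the box. So adding the equations $\Xi_{ii}=1$ turns $K$ into a binary model $K'$ with $p+n$ constraints and order $r$. In case (a), $K'$ is normalized.

The transformed target has $\bar\xi_a=\bar x_a$ and $\bar\Xi_{aa}=1$. It therefore lies in $\mathcal B$, and in case (b) it lies in $\mathcal D$.

Apply Theorem 3.1 to $K'$ with accuracy $\varepsilon/3$, using its part (b) with $t=1$ in the first case and its part (a) with $t=2$ in the second. Choose $i_a\in I_a$ independently and uniformly. The chosen set contains an exceptional set with probability at most $|\mathcal E|(2m/n)^{t+1}$. This is less than one if $\delta<1/(16m^3\Gamma)$.

Hence, for some choice of indices, $K'$ has a point within $2\varepsilon/3$ of the transformed target. Because $|h_a|+\rho_a\le1$, returning to $(x,X)$ does not increase entrywise distances. □

In particular, $(\bar x,\bar X)$ may be an optimal basic solution of a quadratically constrained problem in $m$ variables. The resulting point of $K$ attains the basic bound and satisfies each linearized constraint, up to $\varepsilon$ times the $\ell_1$ norm of the relevant coefficients. For homogeneous problems one can always take $\bar x=0$, so the cubic threshold in (b) applies.

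## 5. Extensions to Quartic Optimization

For quartic objectives, the counterpart of double positivity is nonnegativity of the lifted tensor of $\{0,1\}$ variables [7]. Its entries with four distinct indices are positive multiples of the linearizations of $\prod_{i\in S}(1+x_i)$ with $|S|=4$. We treat all degrees at once.

**Proposition 5.1.** *Fix $D\ge2$, and let $K$ be a normalized model of degree $D$. The cut $\sum_{T\subseteq S}y_T\ge0$ is valid on $K$ for at most $O(pL^D)$ sets $S$ of size $D$.*

*Proof.* Let $k=2^D$, and let $e$ be the all-ones vector in $\{-1,1\}^S$. Define the weights

$$
\omega(e)=-\frac1{k(k-2)},\qquad \omega(\xi)=\frac{k-1}{k(k-2)}\quad(\xi\ne e).
$$

They sum to one. A polynomial $g$ of degree less than $D$ satisfies $\sum_\xi\xi_Sg(\xi)=0$, where $\xi_S=\prod_{i\in S}\xi_i$. Therefore

$$
g(e)^2\le(k-1)\sum_{\xi\ne e}g(\xi)^2,
$$

that is, $\sum_\xi\omega(\xi)g(\xi)^2\ge0$. It follows that $y_T=\sum_\xi\omega(\xi)\xi_T$ defines a point of $\mathcal M_{D-1}(S)$. At this point

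$$
\sum_{T\subseteq S}y_T=k\,\omega(e)=-\frac1{k-2}.
$$

If the cut is valid on $K$, then $\operatorname{gain}_S(K,\mathcal M_{D-1})>k^{-2}$. Now apply Theorem 3.1(b) with $t=D-1$, $m=D$ and $\varepsilon=k^{-2}$. □

Thus a normalized quartic model of polynomial order needs $\Omega(n^4/\log^4n)$ constraints to impose all these cuts. By (2.2), $\mathcal H_4([n])$ imposes them, for every complementation of the variables, with $O(n^4)$ constraints. By Theorem 3.1(a), for fixed $m$, $\varepsilon$ and $\alpha>0$, a quartic model of polynomial order with $n^{5-\alpha}$ constraints gains more than $\varepsilon$ over $\mathcal H_4$ on only a vanishing fraction of the $m$-sets.

We have not determined the exact powers of $L$ in these bounds. We also leave open whether the same thresholds hold for objectives whose weight is spread evenly over all $n$ variables.

## References

[1] A. Agarwal, M. Charikar, K. Makarychev and Y. Makarychev, $O(\sqrt{\log n})$ approximation algorithms for Min UnCut, Min 2CNF Deletion, and directed cut problems, *Proc. 37th ACM STOC*, 2005, 573-581.

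[2] N. Alon and A. Naor, Approximating the cut-norm via Grothendieck's inequality, *SIAM J. Comput.*, **35** (2006), 787-803.

[3] M.F. Anjos and H. Wolkowicz, Strengthened semidefinite relaxations via a second lifting for the Max-Cut problem, *Discrete Appl. Math.*, **119** (2002), 79-106.

[4] K.M. Anstreicher, Semidefinite programming versus the reformulation-linearization technique for nonconvex quadratically constrained quadratic programming, *J. Global Optim.*, **43** (2009), 471-484.

[5] G. Averkov, Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization, *SIAM J. Appl. Algebra Geom.*, **3** (2019), 128-151.

[6] U. Feige and G. Schechtman, On the optimality of the random hyperplane rounding technique for MAX CUT, *Random Structures Algorithms*, **20** (2002), 403-440.

[7] T. Fu, D. Ge and Y. Ye, On doubly positive semidefinite programming relaxations, *J. Comput. Math.*, **36** (2018), 391-403.

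[8] M.X. Goemans and D.P. Williamson, Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming, *J. ACM*, **42** (1995), 1115-1145.

[9] J. Gouveia, P.A. Parrilo and R.R. Thomas, Lifts of convex sets and cone factorizations, *Math. Oper. Res.*, **38** (2013), 248-264.

[10] R. Grone, C.R. Johnson, E.M. Sá and H. Wolkowicz, Positive definite completions of partial Hermitian matrices, *Linear Algebra Appl.*, **58** (1984), 109-124.

[11] P.K. Kothari and A.D. Lin, Exponential lower bounds on semidefinite programming relaxations for CSPs, arXiv:2612.02300, 2026.

[12] J.B. Lasserre, An explicit equivalent positive semidefinite program for nonlinear 0-1 programs, *SIAM J. Optim.*, **12** (2002), 756-769.

[13] J.R. Lee, P. Raghavendra and D. Steurer, Lower bounds on the size of semidefinite programming relaxations, *Proc. 47th ACM STOC*, 2015, 567-576.

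[14] Yu.E. Nesterov, Semidefinite relaxation and nonconvex quadratic optimization, *Optim. Methods Softw.*, **9** (1998), 141-160.
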